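# Online Conformal Inference with Non-Convex Losses: Optimal Dynamic Regret and the Exact Price of Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal inference keeps prediction sets calibrated under distribution shift. A recent method replaces the quantile loss by a non-convex loss that responds to the size of an error. Its regret bound needs oracle tuning and can be linear on stationary noisy data, and its coverage bound contains a bias that does not vanish. We remove both limitations for all Lipschitz unimodal losses. First, we give a tuning-free algorithm with dynamic regret $O(\sqrt{L(1+P)}+1+P)$ against every comparator sequence, where $L$ is the comparator's loss and $P$ its path length. Second, we determine exactly how much loss must be given up for long-run coverage. This price is the value of a one-round problem, and it is zero only for multiples of the quantile loss. A second calibration attains it, with coverage error $O(T^{-1/2})$ on every run. For losses with a linear lower bound, the error improves to $O(\sqrt B\ln(4T/B)/T)$, where $B$ is the least value of $1+L+P$ over comparators. We prove that the price is optimal for each loss and that the regret rate is optimal for the class. Given this regret, the coverage rate is optimal for deterministic algorithms, and within a factor $\ln B$ of optimal for randomized ones.

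## 1 Introduction

A deployed predictor needs uncertainty estimates that remain reliable as the data change. Online conformal inference (OCI) provides them by adjusting a threshold on a nonconformity score after each observation (Gibbs & Candès, 2021). Most methods take gradient steps on the quantile loss, whose gradient records only whether the last set covered.

Anonymous (2027) proposes the non-convex ε-HQ loss, which also registers the size of an error, and a dual-calibrated algorithm for it, which we call DCOCI. The main guarantee is dynamic regret $O(\sqrt{T(1+V_T)})$ against the instantaneous minimizers, whose path length is $V_T$. A coverage bound is derived from it. These results have three limitations.

1. *The comparator follows the noise.* The minimizers track the realized scores, so $V_T$ can be linear in $T$ for i.i.d. data.
2. *The tuning uses the future.* Both learning rates depend on $T$ and $V_T$.
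3. *The coverage bound is biased.* Its non-vanishing terms add up to at least $1/4$ (Section 2.1).

We ask what can be achieved when the comparator is arbitrary and coverage must converge to its target. Take the ε-HQ loss without an insensitive zone. There is a constant $\rho^*>1$, determined by the loss, such that one algorithm satisfies

$$\text{cumulative loss}\le\rho^*L+O\big(\sqrt{L(1+P)}+1+P\big)$$

for all comparators, up to a mean-zero martingale, and has coverage error $O(T^{-1/2})$. No algorithm with long-run coverage achieves a smaller factor. The instantaneous minimizers have $L=0$, so on the benchmark of DCOCI the regret is $O(1+V_T)$.

Our contributions are the following.

- We prove an optimal small-loss dynamic regret bound without convexity, smoothness or a gradient lower bound.
- We characterize the price of coverage for every Lipschitz unimodal loss and give an algorithm that attains it.
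- We prove a coverage bound that holds on every run, has no bias and needs no density assumption. It ranges from $O(\ln T/T)$ on easy streams to $O(T^{-1/2})$ in the worst case.
- We prove lower bounds for the price, the regret and the coverage rate.

Section 2 gives the setting and earlier work. Section 3 defines the price, Section 4 describes the algorithm, Section 5 states the guarantees and Section 6 concludes. Proofs are in the appendices.

## 2 Background

### 2.1 Problem Setup

Fix a miscoverage level $\alpha\in(0,1)$ and put $m=\min(\alpha,1-\alpha)$. In round $t$ the learner chooses $q_t\in[0,R]$, outputs $\{y:s(X_t,y)\le q_t\}$ and observes the score $s_t\in(0,R]$. We exclude the score $0$, which every threshold covers; shifting the scores arranges this. The learner may randomize. The score may depend on the whole past, but not on the current random draw. Write

$$e_t=\mathbf 1\{s_t>q_t\}-\alpha,\qquad \hat C_T=\frac1T\sum_{t\le T}\mathbf 1\{s_t\le q_t\}=1-\alpha-\frac1T\sum_{t\le T}e_t .$$

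A function $\varphi:[-R,R]\to[0,\infty)$ is **admissible** if it is $M$-Lipschitz, vanishes at $0$, is nonincreasing on $[-R,0]$ and is nondecreasing on $[0,R]$. The loss in round $t$ is $\ell_t(q)=\varphi_t(s_t-q)$. Here $\varphi_t$ is admissible, may depend on the past, and is known when the round begins. For a comparator $u\in[0,R]^T$, let

$$L_T(u)=\sum_{t\le T}\ell_t(u_t),\qquad P_T(u)=\sum_{t<T}|u_{t+1}-u_t|,\qquad D_T(u)=M\big(R+P_T(u)\big).$$

The quantile loss $Q(z)=\max\{(1-\alpha)z,-\alpha z\}$ is admissible. So is the ε-HQ loss

$$L_{\varepsilon\text{-HQ}}(z)=\tau cw+\frac{1-\tau}{\gamma}\cdot\frac{\lambda cw^2}{1+\lambda cw^2},\qquad w=(|z|-\varepsilon)_+ ,$$

where $\tau\in(0,1)$, $\gamma,\lambda>0$, and $c$ equals $1-\alpha$ for $z>0$ and $\alpha$ otherwise. DCOCI is analyzed for the rescaled losses $\varphi_t(z)=L_{\varepsilon\text{-HQ}}(az)/a$, where $a>0$ depends on the past and on the sign of $z$. These are admissible too. We write $\varepsilon_t$ for the larger half-width of the rescaled insensitive zone.

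Theorem 5.2 of Anonymous (2027) bounds the regret against the instantaneous minimizers by

$$\frac{2KM}{\mu}\sqrt{T(4R^2+3RV_T)},\tag{1}$$

where $K$ is a pseudo-convexity constant and $\mu=\tau m$. Its Theorem 5.3 assumes conditional score densities bounded by $C$. It bounds the coverage error by a sum that includes a constant $C\Delta_\infty/\mu$ and an insensitive-zone term.

Under that density assumption, $\mathbb E[|s_t-q|\mid\text{past}]\ge1/(4C)$ for every predictable $q$. Thus $\mathbb EV_T\ge(T-1)/(4C)$ when $\varepsilon=0$. Moreover, by its Eqs. (67)–(68), $\Delta_\infty$ bounds the expected loss at the conditional quantile, which is at least $\mu(1/(4C)-\varepsilon_t)$. The two bias terms therefore total at least $1/4$.

### 2.2 Online Conformal Inference

Gradient descent on $Q$ gives long-run coverage with constant or decaying steps (Gibbs & Candès, 2021; Angelopoulos et al., 2023; 2024). Bhatnagar et al. (2023) and Gibbs & Candès (2024) control quantile regret on time intervals. T. Liu et al. (2026) derive coverage from linearized regret and give a parameter-free method. These arguments use the identity between the gradient of $Q$ and the coverage error, which fails for other losses.

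Several papers study the cost of coverage. Srinivas (2026) gives competitive ratios for interval length. For i.i.d. data, Gui et al. (2026) measure the cost in conditional coverage and M. Liu (2026) measures it in set size. Liang et al. (2026) obtain minimax conditional coverage for independent data with drift. Closest to our question, Yeh et al. (2026) combine risk control with static regret for convex costs. Their comparators may violate the constraint only $o(T)$ times, and they show that sublinear regret against comparators valid on average is impossible. We allow non-convex losses and arbitrary moving comparators, and we identify the unavoidable gap exactly.

### 2.3 Related Loss Functions and Techniques

For convex losses the optimal dynamic regret is $\Theta(\sqrt{T(1+P)})$ (Zhang et al., 2018). Zhao et al. (2020) replace $T$ by the comparator's loss when the losses are also smooth. Sakaue (2026) studies minimax small-loss regret for convex losses. For non-convex losses, Gao et al. (2018) and Xu & Zhang (2024) compete with the instantaneous minimizers. The ε-HQ loss is neither convex nor smooth.

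We build on several known ideas. The link between tracking and movement costs is due to Blum & Burch (2000). Andrew et al. (2013) and Bansal et al. (2015) treat convex functions on the line with movement costs, the latter by maintaining a distribution. Aggregating step sizes follows Zhang et al. (2018).

Our second calibration is an approachability argument (Blackwell, 1956). Such arguments were used for constrained learning by Mannor et al. (2009) and for recalibration by Hu et al. (2026). We combine it with an exponential potential for constraint violation (Sinha & Vaze, 2024) and with forced full or empty sets (Angelopoulos et al., 2023; Gui et al., 2026). For the quantile loss it becomes an additive correction in the manner of Cutkosky (2019).

## 3 The Price of Coverage

### 3.1 Definition

Fix an admissible $\varphi$. For a finitely supported law $F$ on $(0,R]$, define the risk $\mathcal R_F(q)=\mathbb E_{s\sim F}\,\varphi(s-q)$. A law $\pi$ on $[0,R]$ is **valid for $F$** if $\mathbb P(s>q)=\alpha$ for independent $s\sim F$ and $q\sim\pi$. A suitable mixture of $0$ and $R$ is always valid. Put

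$$\operatorname{opt}(F)=\min_q\mathcal R_F(q),\qquad \operatorname{val}(F)=\inf_{\pi\text{ valid}}\mathbb E_{q\sim\pi}\mathcal R_F(q).$$

The **price of coverage** at ratio $\rho\ge1$ is

$$\beta_\varphi(\rho)=\sup_F\big[\operatorname{val}(F)-\rho\operatorname{opt}(F)\big].\tag{2}$$

Point masses show that $\beta_\varphi\ge0$. The function $\beta_\varphi$ is nonincreasing and lower semicontinuous. If it has a zero, it therefore has a least zero, which we denote by $\rho^*(\varphi)$.

### 3.2 Mathematical Properties

**Theorem 3.1 (Size of the Price).**

1. *If $c_1Q-b\le\varphi\le c_2Q$ with $0<c_1\le c_2$, then $\beta_\varphi(c_2/c_1)\le bc_2/c_1$.*
2. *If $\varphi$ vanishes on $[-\varepsilon,\varepsilon]$ and $0<2\varepsilon<R$, then $\beta_\varphi(\rho)\ge\alpha^2\varphi(2\varepsilon)/4$ for every $\rho$.*

**Theorem 3.2 (When Coverage Is Free).** *We have $\beta_\varphi(1)=0$ if and only if $\varphi$ is a nonnegative multiple of $Q$.*

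Theorem 3.2 is a version, for randomized thresholds, of the classical characterization of losses that elicit quantiles (see Gneiting, 2011).

Since $x^2/(1+x^2)\le x/2$ for $x\ge0$, the rescaled ε-HQ losses satisfy

$$\tau Q-\tau\varepsilon_t\le\varphi_t\le\kappa\tau Q,\qquad \kappa=1+\frac{(1-\tau)\sqrt\lambda}{2\gamma\tau\sqrt m}.\tag{3}$$

Hence $\beta_{\varphi_t}(\kappa)\le\kappa\tau\varepsilon_t$. Without an insensitive zone, $1<\rho^*\le\kappa$. With a zone of half-width $\varepsilon<R/2$, the price is of order $\varepsilon$ at every ratio $\rho\ge\kappa$. Both theorems are proved in Appendix A.

## 4 Minimax-Calibrated Online Conformal Inference

The algorithm has two layers. The base calibration produces a distribution of thresholds with small regret. The coverage calibration turns it into the threshold that is played. The inputs are $\alpha,M,R$ and a ratio $\rho\ge1$.

In this section we take $M=R=1$, by dividing scores by $R$ and losses by $MR$.

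### 4.1 Base Calibration

Identify a law on $[0,1]$ with its survival function $p(x)=\mathbb P(q>x)$. These functions form the closed convex set $\mathcal K\subset L^2(0,1)$ of nonincreasing functions with values in $[0,1]$. The expected loss is affine in $p$:

$$\mathbb E_{q\sim p}\,\ell(q)=\ell(0)+\langle\ell',p\rangle .$$

For $\eta>0$ we use the update

$$p_{t+1}=\Pi_{\mathcal K}\big(p_t-\tfrac\eta2\ell_t'\big),\tag{4}$$

where $\Pi_{\mathcal K}$ is the $L^2$ projection, a bounded isotonic regression. The function $\ell_t$ is known once $s_t$ is observed.

### 4.2 Step-Size Adaptation

A sequence $x_t\in[0,1]$ *drives epochs* as follows. Epoch $j=1,2,\dots$ ends after the first round at which the sum of $x_t$ within the epoch exceeds $4^j-1$. If round $T$ lies in epoch $J$, then

$$\sum_{t\in\text{epoch }j}x_t\le4^j\quad\text{for all }j,\qquad 2^J\le2\Big(1+\sum_{t\le T}x_t\Big)^{1/2}.\tag{5}$$

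The base epochs are driven by $h_t=\mathbb E_{q\sim p_t}\ell_t(q)$, where $p_t$ now denotes the following mixture. In epoch $j$, start copies $k=0,\dots,j$ of (4), with $\eta=2^{-k}$ and arbitrary initial points. Give copy $k$ weight proportional to

$$2^k\exp\big(-2^{-j}\times\text{its expected loss so far in the epoch}\big).$$

### 4.3 Coverage Calibration

Define

$$h_t(s)=\mathbb E_{q\sim p_t}\varphi_t(s-q),\qquad r_t(s)=\mathbb E_{q\sim p_t}|s-q|,\qquad r_t=r_t(s_t).$$

This layer has its own epochs, driven by $r_t$. Suppose $t$ is the $n$-th round of epoch $j$, and let $Z$ be the sum of the errors $e_i$ over the earlier rounds of that epoch. Set

$$\theta=2^{-j},\qquad a_n=(1+n\theta^2)^{-2},\qquad \Phi_n(z)=\frac{a_n}{\theta}(\cosh\theta z-1),$$

$$\nu_t=\Phi_n(Z+1-\alpha)-\Phi_n(Z-\alpha).$$

The multiplier $\nu_t$ is the current charge for a miss. Consider the payoff

$$G_t(q,s)=\varphi_t(s-q)+\nu_t\big(\mathbf 1\{s>q\}-\alpha\big)+m\theta|\nu_t|-\rho h_t(s)-\frac{4\theta}{m}r_t(s).$$

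Choose $q_t$ by the first rule that applies.

- **(a)** If $|\nu_t|\ge2/m$, play $1$ when $\nu_t>0$ and $0$ when $\nu_t<0$.
- **(b)** If $\varphi_t=cQ$ with $c>0$, play $\bar q_t+(1-\theta)\nu_t/c$ clipped to $[0,1]$, where $\bar q_t$ is the mean of $p_t$.
- **(c)** Otherwise put $N=\lceil(3+\rho+2/m)t^2\rceil$. Draw $q_t$ from an optimal strategy of the minimizing player in the matrix game $G_t$, with $q\in\{0,1/N,\dots,1\}$ and $s\in\{1/N,\dots,1\}$.

Rule (c) is a linear program and does not require the value of $\beta_{\varphi_t}$. For the quantile loss the whole algorithm is deterministic.

## 5 Theoretical Analysis

We state a base regret bound, a joint bound, a coverage bound and the lower bounds, in the original units. Define

$$H_T=\sum_{t\le T}\mathbb E_{q\sim p_t}\ell_t(q),\qquad A_T=1+\frac1R\sum_{t\le T}\mathbb E_{q\sim p_t}|s_t-q|\le T+1 .$$

Theorems 5.1–5.3 assume only that the losses are admissible. The proofs are in Appendix B.

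### 5.1 Dynamic Regret Analysis

**Theorem 5.1 (Base Dynamic Regret).** *For every $T$ and every comparator $u$, with $L=L_T(u)$ and $D=D_T(u)$,*

$$H_T-L\le\min\Big\{17\sqrt{LD}+300D,\ \ 24M\sqrt{TR\,(R+P_T(u))}\Big\}.$$

The second bound extends the rate in (1) to all comparators, without tuning and without the factor $K/\mu$. For the instantaneous minimizers, the first bound is $300M(R+V_T)$, which has no separate dependence on $T$.

**Theorem 5.2 (Joint Dynamic Regret).** *There is a mean-zero martingale $W_T$ such that, for every $T$ and every comparator $u$,*

$$\sum_{t\le T}\ell_t(q_t)\le\rho\big(L+17\sqrt{LD}+300D\big)+\sum_{t\le T}\beta_{\varphi_t}(\rho)+\frac{18MR}{m}\sqrt{A_T}+W_T .$$

*For each $T$, with probability at least $1-\delta$, $W_T\le\frac{3MR}{m}\sqrt{T\ln(1/\delta)/2}$. For the quantile loss, $W_T=0$.*

### 5.2 Coverage Validity Analysis

**Theorem 5.3 (Coverage Error Bound).** *For every score sequence, every outcome of the randomization and every $T$,*

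$$T\,\big|\hat C_T-(1-\alpha)\big|\le\max_{t\le T}\Big|\sum_{i\le t}e_i\Big|\le8\sqrt{A_T}\,\ln\frac{14T}{mA_T}\le12\sqrt T\,\ln\frac7m .$$

A linear lower bound on the loss converts $A_T$ into a property of the best comparator. Let $B_T=\min_u[L_T(u)+D_T(u)]/(MR)$, which lies in $[1,T+1]$.

**Corollary 5.4 (Simultaneous Guarantees).**

1. *Let $\varphi_t=\varphi$ with $\varphi(z)\ge\mu|z|$ for some $\mu>0$. Then $\rho^*=\rho^*(\varphi)$ exists, and with $\rho=\rho^*$,*
$$\sum_{t\le T}\ell_t(q_t)\le\rho^*L+O\big(\sqrt{LD}+D\big)+W_T\quad\text{for all }u,$$
$$\big|\hat C_T-(1-\alpha)\big|=O\Big(\frac{\sqrt{B_T}\,\ln(4T/B_T)}{T}\Big).$$
2. *For the rescaled ε-HQ losses and $\rho=\kappa$,*
$$\sum_{t\le T}\ell_t(q_t)\le O\Big(M\Big(R+V_T+\sum_{t\le T}\varepsilon_t\Big)\Big)+W_T .$$

*The hidden constants depend only on $\alpha$, $M/\mu$ and, in part 2, $\kappa$.*

The term $\sum_t\varepsilon_t$ is absent from (1) and from Theorem 5.1. By Theorems 3.1 and 5.5, no algorithm with long-run coverage can avoid it in general.

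### 5.3 Optimality Analysis

**Theorem 5.5 (The Price Is Exact).** *Fix an admissible $\varphi$, a ratio $\rho\ge1$ and $b<\beta_\varphi(\rho)$. There are an i.i.d. score sequence and a constant comparator $u$ such that every algorithm with $\mathbb E\hat C_T\to1-\alpha$ satisfies*

$$\mathbb E\Big[\sum_{t\le T}\ell_t(q_t)-\rho L_T(u)\Big]\ge bT\quad\text{for all large }T.$$

Together, Theorems 5.2, 5.3 and 5.5 give a complete characterization. Long-run coverage is compatible with loss $\rho L_T(u)+bT+o(T)$ against comparators of sublinear path length **if and only if** $b\ge\beta_\varphi(\rho)$.

The last two results take $\varphi=Q$ and $R=1$.

**Theorem 5.6 (Regret Lower Bound).** *There is $c>0$, depending only on $\alpha$, with the following property. For all $L_0,P_0\ge0$ and every algorithm, there are a horizon, a score sequence and a comparator with $L_T(u)\le L_0$ and $P_T(u)\le P_0$ for which the expected regret is at least $c(\sqrt{L_0(1+P_0)}+1+P_0)$.*

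**Theorem 5.7 (Coverage Lower Bound).** *For each $C_0>0$ there are $c,B_0>0$, depending only on $\alpha$ and $C_0$, such that the following holds for $B\ge B_0$ and $T>8B$. Let $u\equiv1/2$. Suppose that, against every adaptive adversary with $L_T(u)\le B$, an algorithm has expected regret at most $C_0\sqrt B$ against $u$, and $\max_{t\le T}|\sum_{i\le t}e_i|\le\Lambda$ almost surely. Then*

$$\Lambda\ge\frac{c\sqrt B}{\omega}\ln\frac{T}{8B},$$

*where $\omega=1$ for deterministic algorithms and $\omega=\ln B$ for randomized ones.*

Our deterministic algorithm meets these hypotheses with $\Lambda=O(\sqrt B\ln(T/B))$. Both factors of the coverage rate in Corollary 5.4 are therefore necessary for deterministic algorithms.

## 6 Conclusion

Lipschitz unimodal losses admit optimal small-loss dynamic regret without tuning. Requiring long-run coverage adds exactly the price (2), and the resulting coverage error adapts to the difficulty of the stream.

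For losses other than the quantile loss, our method randomizes and solves a linear program of growing size, so it costs more to run than DCOCI. We have not optimized the constants or run experiments. A closed form for $\rho^*$ for the ε-HQ loss, and the remaining factor $\ln B$ for randomized algorithms, are not settled here.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

**Part 1.** Let $v$ be the least atom of $F$ with $F(s\le v)\ge1-\alpha$. For every small $\xi>0$, some mixture of $v$ and $v-\xi$ is valid. Hence $\operatorname{val}(F)\le\mathcal R_F(v)$. The quantile $v$ minimizes the expected quantile loss, so for every $u$,

$$\mathcal R_F(v)\le c_2\,\mathbb EQ(s-v)\le c_2\,\mathbb EQ(s-u)\le\frac{c_2}{c_1}\big(\mathcal R_F(u)+b\big).$$

**Part 2.** Let $F$ put mass $1-\alpha/2$ at $R-2\varepsilon$ and mass $\alpha/2$ at $R$. The threshold $R-\varepsilon$ gives $\operatorname{opt}(F)=0$. A threshold $q\ge R-2\varepsilon$ misses with probability at most $\alpha/2$. A valid law therefore puts mass at least $\alpha/2$ below $R-2\varepsilon$, where the risk is at least $\alpha\varphi(2\varepsilon)/2$. ∎

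### A.2 Proof of Theorem 3.2

Sufficiency follows from Theorem 3.1, the case $\varphi=0$ being trivial. Conversely, suppose $\operatorname{val}(F)=\operatorname{opt}(F)$ for all $F$.

**Step 1: Minimizers lie on both sides of a quantile.** Let $v\in(0,R]$ satisfy $F(s<v)\le1-\alpha$ and $F(s>v)\le\alpha$. We claim that both $[0,v]$ and $[v,R]$ contain a minimizer of $\mathcal R_F$.

Every valid law gives $[v,R]$ mass at least $1-\alpha-F(s<v)$, and gives $[0,v)$ mass at least $\alpha-F(s>v)$. If both numbers are positive, the claim follows from $\operatorname{val}=\operatorname{opt}$. In general, apply this case to $(1-\xi)F+\xi\delta_v$ and let $\xi\downarrow0$. The risks converge uniformly.

**Step 2: Subadditivity.** Put $f(x)=\alpha\varphi(x)$ and $g(x)=(1-\alpha)\varphi(-x)$. Fix $0<x<d<R$ and $s_0=R-d$. Let $F$ have masses $1-\alpha$ and $\alpha$ at $s_0$ and $R$. The risk is nonincreasing on $[0,s_0]$, so Step 1 shows that both $s_0$ and $R$ minimize it. Comparing with $s_0+x$ gives

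$$f(d)=g(d)\le g(x)+f(d-x).$$

By continuity, $f=g$ and $f$ is subadditive on $[0,R]$. If $f(R)=0$, then $\varphi=0$. Otherwise, subadditivity and monotonicity give $f(R)\le\lceil R/z\rceil f(z)$. Thus $f(z)\ge c'z$ with $c'=f(R)/(2R)>0$.

**Step 3: Superadditivity.** Choose $w\in(0,\alpha)$ so small that $(\alpha-w)c'/(1-\alpha)\ge wM$. Let $F$ have masses $1-\alpha$, $\alpha-w$ and $w$ at $s_0$, $s_0+x$ and $R$. For $y\in[x,d]$,

$$\mathcal R_F(s_0+y)=f(y)+\frac{\alpha-w}{1-\alpha}f(y-x)+\frac w\alpha f(d-y)\ge f(x)+\frac w\alpha f(d-x),$$

where we used $f(d-y)\ge f(d-x)-\alpha M(y-x)$. By Step 1 with $v=s_0+x$, some such $y$ has risk at most

$$\mathcal R_F(s_0)=\Big(1-\frac w\alpha\Big)f(x)+\frac w\alpha f(d).$$

Hence $f(x)+f(d-x)\le f(d)$. So $f$ is additive and continuous, and therefore linear. Since $f=g$, the loss is a multiple of $Q$. ∎

## B Proofs for Section 5

In B.1–B.4 we take $M=R=1$, so $D=1+P_T(u)\ge1$. Final epochs are truncated at round $T$.

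### B.1 Proof of Theorem 5.1

**Lemma B.1.** *On any interval $I\subseteq\{1,\dots,T\}$ and from any initial point, update (4) satisfies*

$$\sum_{t\in I}\mathbb E_{p_t}\ell_t\le(1+\eta)\sum_{t\in I}\ell_t(u_t)+(1+1/\eta)D .$$

*Proof.* Consider one round and drop its index. Write

$$g=\ell',\quad z=p-\tfrac\eta2g,\quad p^+=\Pi_{\mathcal K}z,\quad d=p-p^+,\quad y=\mathbf 1_{(0,s)},\quad U=\mathbf 1_{(0,u)} .$$

Unimodality gives $z\ge p$ on $(0,s)$ and $z\le p$ on $(s,1)$. Also $\langle g,U-y\rangle=\ell(u)$.

**Step 1: The projection is onto a cone.** Let $\mathcal C\subset L^2$ consist of the functions that are nonincreasing and nonpositive on $(0,s)$, and nonincreasing and nonnegative on $(s,1)$. This is a closed convex cone, and $\mathcal K\subseteq y+\mathcal C$. Let $v$ be the projection of $z$ onto $y+\mathcal C$.

Replace $v$ by $\max(v,p)$ on $(0,s)$ and by $\min(v,p)$ on $(s,1)$. The result lies in $y+\mathcal C$ and is pointwise no farther from $z$. By uniqueness of the projection it equals $v$. Thus $p\le v\le1$ on $(0,s)$ and $0\le v\le p$ on $(s,1)$. It follows that $v$ is nonincreasing across $s$, so $v\in\mathcal K$ and $v=p^+$. Consequently,

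$$\|d\|_1=\langle d,1-2y\rangle,\qquad \langle z-p^+,k\rangle\le0\quad\text{for all }k\in\mathcal C .$$

**Step 2: The comparator's loss pays for movement.** Taking $k=U-y$ gives $2\langle d,U-y\rangle\le\eta\ell(u)$. Since $U$ takes only the values $0$ and $1$, we have $\|p-U\|_1-\|p^+-U\|_1=\langle d,1-2U\rangle$. Hence

$$\mathbb E_p\ell-\mathbb E_{p^+}\ell\le\|d\|_1\le\eta\ell(u)+\|p-U\|_1-\|p^+-U\|_1 .\tag{6}$$

**Step 3: Telescoping.** The projection inequality $\langle z-p^+,U-p^+\rangle\le0$ gives

$$\mathbb E_{p^+}\ell-\ell(u)\le\frac2\eta\langle d,p^+-U\rangle\le\frac1\eta\big(\|p-U\|_2^2-\|p^+-U\|_2^2\big).\tag{7}$$

Let $\Psi(p,u)=\|p-U\|_1+\eta^{-1}\|p-U\|_2^2$. Adding (6) and (7),

$$\mathbb E_p\ell\le(1+\eta)\ell(u)+\Psi(p,u)-\Psi(p^+,u).$$

The integrand of $\Psi$ lies in $[0,1+1/\eta]$. So $0\le\Psi\le1+1/\eta$, and $\Psi$ is $(1+1/\eta)$-Lipschitz in $u$. Summing over $I$ proves the lemma. ∎

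*Proof of the theorem.*

**Step 1: Aggregation.** In epoch $j$, let $H^{(j)}$, $L^{(j)}$ and $S_k$ be the losses of the mixture, the comparator and copy $k$. Put $i=j-k$ and $\theta=2^{-j}$. Copy $k$ has initial weight at least $2^{-i-1}$.

For $x\in[0,1]$ we have $e^{-\theta x}\le1-\theta(1-\theta/2)x$. Comparing the total weight with the weight of copy $k$ therefore gives

$$(1-\theta/2)H^{(j)}\le S_k+2^j(i+1)\ln2 .$$

Now $H^{(j)}\le4^j$ and $\frac12+(i+1)\ln2\le1.2\cdot2^i$. Hence $H^{(j)}\le S_k+1.2\cdot2^{j+i}$.

**Step 2: One epoch.** We claim that

$$H^{(j)}-L^{(j)}\le4.2\cdot2^j\sqrt D .$$

This is immediate if $L^{(j)}>4^j$ or $\sqrt D\ge2^j$. Otherwise choose $i\in\{0,\dots,j\}$ with $x=2^i/\sqrt D\in(1/2,1]$. Step 1 and Lemma B.1 give

$$H^{(j)}-L^{(j)}\le2.2\cdot2^{j+i}+(1+2^{j-i})D\le2^j\sqrt D\,(2.2x+1+1/x).$$

The last factor is at most $4.2$ on $[1/2,1]$.

**Step 3: Summation.** By (5), $H_T-L\le c\sqrt{(H_T+1)D}$ with $c=16.8$. Since $H_T+1\le2T$, this gives the second bound of the theorem. It also implies $\sqrt{H_T+1}\le\sqrt{L+1}+c\sqrt D$. Substituting back,

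$$H_T-L\le c\sqrt{LD}+(c+c^2)D\le17\sqrt{LD}+300D .\qquad∎$$

### B.2 Proof of Theorem 5.2

Write $\beta_t=\beta_{\varphi_t}(\rho)$.

**Lemma B.2.** *For every $s\in(0,1]$, the law of $q_t$ given the past satisfies $\mathbb E\,G_t(q_t,s)\le\beta_t+t^{-2}$.*

*Proof.* Write $\nu=\nu_t$ and $e=\mathbf 1\{s>q\}-\alpha$ for the threshold $q$ played. Recall that $\theta\le1/2$ and $m\le|e|\le1-m$.

**Rule (a).** Here $\nu e\le-m|\nu|$, so $G_t\le1-m|\nu|/2\le0$.

**Rule (b).** Put $x=(1-\theta)\nu/c$. Clipping does not change $e$ and does not increase the loss. We have $Q(s-\bar q_t-x)=e(s-\bar q_t-x)$ and $Q(s-\bar q_t)\ge e(s-\bar q_t)$. Jensen's inequality then gives $\varphi_t(s-q_t)\le h_t(s)-(1-\theta)\nu e$, so

$$G_t\le\theta\big(\nu e+m|\nu|-4r_t(s)/m\big).$$

If $\nu e\le0$, then $\nu e+m|\nu|\le0$. If $\nu e>0$, then $|x|\le|s-\bar q_t|\le r_t(s)$. Since $cQ$ is 1-Lipschitz, $c\le2$, and so $\nu e+m|\nu|\le|\nu|\le4r_t(s)$. In both cases $G_t\le0$.

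**Rule (c).** Fix a law $F$ on the score grid. Put $\bar h=\mathbb E_Fh_t(s)$ and $\bar r=\mathbb E_Fr_t(s)$. We construct a response to $F$ from two laws.

Since $\operatorname{opt}(F)\le\bar h$, there is a valid law $\pi_0$ with risk at most $\rho\bar h+\beta_t+1/N$. Under it, $\mathbb Ee=0$.

Next let $b=2\bar r/m+1/N$. For independent $s\sim F$ and $q'\sim p_t$, Markov's inequality gives $\mathbb P(|s-q'|\ge b)\le m/2$. Let $\pi_1$ be the law of $\min(q'+b,1)$ if $\nu\ge0$, and of $\max(q'-b,0)$ if $\nu<0$. In the first case $\pi_1$ misses with probability at most $m/2$. In the second it covers with probability at most $m/2$, because $s>0$. Thus $\nu\,\mathbb Ee\le-m|\nu|/2$ under $\pi_1$, and its risk is at most $\bar h+b$.

The mixture $(1-2\theta)\pi_0+2\theta\pi_1$ satisfies $\nu\,\mathbb Ee\le-m\theta|\nu|$. Because $\rho\ge1$ and $\beta_t\ge0$, its risk is at most $\rho\bar h+\beta_t+4\theta\bar r/m+1/N$. Hence $\mathbb EG_t\le\beta_t+1/N$.

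Rounding the threshold down to the grid preserves $e$ for grid scores and costs at most $1/N$. By von Neumann's minimax theorem, the matrix game has value at most $\beta_t+2/N$.

Finally, for a grid threshold, rounding an arbitrary $s\in(0,1]$ up to the grid preserves $e$. It changes $G_t$ by at most $(1+\rho+2/m)/N$. The total error is at most $(3+\rho+2/m)/N\le t^{-2}$. ∎

*Proof of the theorem.*

**Step 1: Change of potential.** For any $C^2$ function $\Phi$, put $\nu=\Phi(Z+1-\alpha)-\Phi(Z-\alpha)$. For both values $e\in\{-\alpha,1-\alpha\}$,

$$\Phi(Z+e)-\Phi(Z)=\nu e+\Gamma,\qquad \Gamma=\alpha\Phi(Z+1-\alpha)+(1-\alpha)\Phi(Z-\alpha)-\Phi(Z).\tag{8}$$

By Taylor's theorem, $\Gamma=\frac12\alpha(1-\alpha)\Phi''(\xi)$ for some $\xi\in[Z-\alpha,Z+1-\alpha]$.

Take $\Phi=\Phi_n$ and put $Z'=Z+\frac12-\alpha$. Then

$$\nu_t=a_n\,\frac{\sinh(\theta/2)}{\theta/2}\,\sinh(\theta Z').\tag{9}$$

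In particular $|\nu_t|\ge a_n|\sinh\theta Z'|$. It follows that

$$\Phi_n''(\xi)\le a_n\theta e^{\theta/2}\cosh\theta Z'\le2\theta(|\nu_t|+a_n),\qquad\text{so}\qquad\Gamma\le m\theta(|\nu_t|+a_n).$$

**Step 2: One epoch.** The potentials are nonnegative, vanish at $0$ and are nonincreasing in $n$. The left sides of (8) therefore have a nonnegative sum over the epoch. Since $\sum_{n\ge1}a_n\le\theta^{-2}$,

$$\sum_{t\in\text{epoch }j}\big(\nu_te_t+m\theta|\nu_t|\big)\ge-m2^j .\tag{10}$$

By (5), the terms $4\theta r_t/m$ sum to at most $4\cdot2^j/m$ over the epoch.

**Step 3: Summation.** Let $W_T$ be the sum of the variables $\ell_t(q_t)+\nu_te_t$, each centered by its conditional mean given the past and $s_t$. Lemma B.2 and (10) give

$$\sum_{t\le T}\ell_t(q_t)\le\rho H_T+\sum_{t\le T}\beta_t+2+\Big(m+\frac4m\Big)\sum_{j\le J}2^j+W_T .$$

By (5), $\sum_{j\le J}2^j\le4\sqrt{A_T}$. Since $m\le1/2$, the third and fourth terms total at most $18\sqrt{A_T}/m$. Now apply Theorem 5.1.

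The increments of $W$ vanish under rules (a) and (b). Under rule (c), each has conditional range of length at most $1+2/m\le3/m$. The Azuma–Hoeffding inequality gives the tail bound. ∎

### B.3 Proof of Theorem 5.3

**Step 1: One epoch.** Let $k_n=\theta^{-1}\operatorname{arsinh}(2/(ma_n))$. This sequence is nondecreasing and at least $1$. If $|Z'|\ge k_n$ before the $n$-th round, then by (9) rule (a) applies. The error then has the sign opposite to $Z'$, and $|Z'|$ decreases. Otherwise $|Z'|$ increases by less than $1$.

By induction, $|Z'|\le k_n+1$ after the $n$-th round. Using $\operatorname{arsinh}x\le\ln(2x+1)$ and $4.5e^{3/4}<10$, we get throughout the epoch

$$|Z|\le k_n+\tfrac32\le\psi(2^j),\qquad \psi(x)=x\Big[\ln\frac{10}m+2\ln\Big(1+\frac T{x^2}\Big)\Big].$$

**Step 2: Summation.** The function $\psi$ is increasing. Indeed, with $y=T/x^2$,

$$\psi'(x)=\ln\frac{10}m+2\ln(1+y)-\frac{4y}{1+y}\ge\ln20-2>0 .$$

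Write $A=A_T$. By (5), $2^{J-i}\le2^{1-i}\sqrt A$. Every partial sum of errors up to round $T$ is therefore bounded in absolute value by

$$\begin{aligned}\sum_{i\ge0}\psi\big(2^{1-i}\sqrt A\big)&\le\sqrt A\sum_{i\ge0}2^{1-i}\Big[\ln\frac{10}m+2\ln\Big(1+\frac TA\Big)+2(i-1)_+\ln4\Big]\\&=4\sqrt A\Big[\ln\frac{40}m+2\ln\Big(1+\frac TA\Big)\Big].\end{aligned}$$

Since $A\le2T$, we have $1+T/A\le3T/A$. Also $360/m\le(14/m)^2$. This gives the bound $8\sqrt A\ln(14T/(mA))$. That expression is increasing in $A$ on $(0,2T]$, and its value at $2T$ is at most $12\sqrt T\ln(7/m)$. ∎

### B.4 Proof of Corollary 5.4

**Part 1.** We have $\mu Q\le\varphi\le Q/m$, so Theorem 3.1 gives $\rho^*\le1/(m\mu)$. Also $r_t\le h_t/\mu$, and Theorem 5.1 gives $H_T\le309(L+D)$ for every comparator. Hence $A_T\le310B_T/\mu$.

Since $\sqrt{B_T}\le\sqrt{L+D}\le\sqrt{LD}+D$, Theorem 5.2 gives the loss bound. For coverage, let $f(A)=\sqrt A\ln(14T/(mA))$. If $A_T\le B_T$, then $f(A_T)\le f(B_T)$ by monotonicity. Otherwise $f(A_T)\le\sqrt{310/\mu}\,f(B_T)$. Apply Theorem 5.3.

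**Part 2.** Take the instantaneous minimizers as the comparator, so that $L=0$ and $H_T\le300(1+V_T)$. The losses satisfy $\varphi_t(z)\ge\mu(|z|-\varepsilon_t)$ with $\mu=\tau m$. Hence

$$\sqrt{A_T}\le A_T\le1+H_T/\mu+\sum_t\varepsilon_t .$$

By (3), $\beta_t\le\kappa\tau\varepsilon_t$. Substitute these bounds into Theorem 5.2. ∎

### B.5 Proof of Theorem 5.5

Choose $F$ with $\operatorname{val}(F)-\rho\operatorname{opt}(F)>b$. Draw the scores i.i.d. from $F$, and let $u$ minimize $\mathcal R_F$. Let $\bar\pi_T$ be the average of the laws of $q_1,\dots,q_T$.

Since $s_t$ is independent of $q_t$, the law $\bar\pi_T$ has coverage $\mathbb E\hat C_T$ and risk $T^{-1}\mathbb E\sum_t\ell_t(q_t)$. Mixing in the threshold $0$ or $R$ with weight $o(1)$ makes it valid and changes its risk by $o(1)$. Thus

$$T^{-1}\,\mathbb E\sum_{t\le T}\ell_t(q_t)\ge\operatorname{val}(F)-o(1),$$

while $\mathbb EL_T(u)=T\operatorname{opt}(F)$. ∎

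### B.6 Proof of Theorem 5.6

We use the standard block construction. Take $N=1+\lfloor P_0\rfloor$ blocks of length $n=\max(1,\lfloor L_0/N\rfloor)$. Scores are independent, equal to $1$ with probability $\alpha$ and to $1/2$ otherwise. Every threshold has risk at least $\alpha(1-\alpha)/2$.

In each block the comparator uses the better of $1/2$ and $1$, so its path length is at most $P_0$. If the block contains $S$ high scores, its loss there is $\frac12\min\{(1-\alpha)S,\alpha(n-S)\}$. This is zero when $n=1$ and at most $n$ otherwise, so $L_T(u)\le L_0$.

The comparator's mean loss in a block is $\frac12n\alpha(1-\alpha)-\frac14\mathbb E|X|$, where $X=S-n\alpha$. By Hölder's inequality,

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c_\alpha\sqrt n .$$

The expected regret is thus at least $c_\alpha N\sqrt n/4$, and some score sequence attains this value. Finally, $N\ge(1+P_0)/2$ and $n\ge\max(1,L_0/(2N))$. ∎

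### B.7 Proof of Theorem 5.7

Write $q_t=\frac12+x$ and $s_t=\frac12+\zeta$. The regret in one round is $\Delta=Q(\zeta-x)-Q(\zeta)$. Take $B_0\ge\max(3,1/m)$.

**Step 1: One round.** We claim that for any $\nu$ the adversary can choose $\zeta$ so that

$$|\zeta|\le\omega|\nu|,\qquad\mathbb E[\Delta+\nu e]\ge-|\nu|/B .\tag{11}$$

Against a deterministic algorithm the adversary knows $x$. It chooses $\zeta=\max(\nu,0)$ if $x<\nu$, which is a miss, and $\zeta=\min(\nu,0)$ otherwise, which is a cover. In both cases $\Delta=-xe$, so $\Delta+\nu e=(\nu-x)e\ge0$.

Against a randomized algorithm, take $\zeta=0$ if $\nu=0$. Otherwise draw $\zeta$ from the distribution function $1-\alpha+g$, defined as follows.

- For $\nu>0$, let $g(x)=-(1-\alpha)$ on $x<0$, and $g(x)=\min(\alpha,\exp(x/\nu)/B)$ on $x\ge0$.
- For $\nu<0$, let $g(x)=\alpha$ on $x\ge0$, and $g(x)=-\min(1-\alpha,\exp(x/\nu)/B)$ on $x<0$.

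Then $|\zeta|\le|\nu|\ln B$. For each fixed $x$,

$$\mathbb E[\Delta+\nu e]=\int_0^xg-\nu g(x).$$

On the half-line listed first, both $\int_0^xg$ and $-\nu g(x)$ are nonnegative. On the other, $|g|$ starts at $1/B$ and grows at exponential rate at most $1/|\nu|$. There $\int_0^xg\ge|\nu|(|g(x)|-1/B)$. This proves (11).

**Step 2: The adversary.** Put $C_1=96(C_0+2)/m$ and $\theta=C_1\omega/\sqrt B$. Enlarge $B_0$ so that $\theta\le1$. Suppose, for a contradiction, that $\Lambda\le\theta^{-1}\ln(T/(8B))$. Define

$$Z_t=\sum_{i\le t}e_i,\qquad y_t=\frac BT\cosh(\theta Z_{t-1}),\qquad\Phi(z)=\frac{B}{T\omega\theta}\cosh\theta z .$$

Let $\nu_t$ and $\Gamma_t$ be as in (8), at $Z=Z_{t-1}$. Shifting $z$ by at most $1$ changes $\cosh\theta z$ by a factor of at most $3$. Therefore

$$|\nu_t|\le\frac{3y_t}{\omega},\qquad\Gamma_t\ge\frac{m\theta y_t}{12\omega}.\tag{12}$$

The adversary uses Step 1 with $\nu=\nu_t$ through the first round $\sigma$ at which $\sum_{t\le\sigma}y_t\ge B/4$ or $|Z_\sigma|>\Lambda$. Afterwards it plays $s_t=1/2$, which gives the comparator zero loss and the learner nonnegative regret.

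For $t\le\sigma$ we have $B/T\le y_t\le1/8$. Hence $\sigma\le T$, and $|\zeta_t|\le3y_t\le3/8$, so the scores lie in $(0,1]$. Also $L_T(u)\le3(B/4+1/8)\le B$. The hypotheses of the theorem therefore apply. Almost surely, $|Z_\sigma|\le\Lambda$, and so $\sum_{t\le\sigma}y_t\ge B/4$.

**Step 3: The contradiction.** Since $m\theta B\ge72$, equations (8), (11) and (12) give, for $t\le\sigma$,

$$\mathbb E\big[\Delta_t+\Phi(Z_t)-\Phi(Z_{t-1})\mid\text{past}\big]\ge\frac{m\theta y_t}{24\omega}.$$

Sum up to the bounded stopping time $\sigma$, and use $\Phi(0)\ge0$ and $\Phi(Z_\sigma)\le1/(8\omega\theta)$. The expected regret is at least

$$\frac{m\theta B}{96\omega}-\frac1{8\omega\theta}\ge(C_0+1)\sqrt B ,$$

which contradicts the hypothesis. The theorem follows with $c=1/C_1$. ∎
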